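\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{How Much Regularization Does Copyright Regression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copyright regression, introduced by Chu, Song and Yang, adds a penalty $\gamma_c/\ell_1$ to regularized softmax regression, where $\ell_1$ is the loss on the copyrighted rows. Their minimization guarantee needs a lower bound $\ell_1\ge\gamma$, a ridge of strength $8+200\gamma_c\gamma^{-3}$, and a starting point extremely close to the solution.

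We remove the warm start and show that, with $n$ rows, the ridge needed to handle the penalty is
\[
\lambda_*=\frac{\gamma_c}{\gamma\ln(1+n^2\gamma)}.
\]
If the ridge is at least $\max\{200\lambda_*,5/\ln n\}$ and $\ell_1\ge\gamma$ holds at a global minimizer, we compute that minimizer to high precision in nearly input-sparsity time. For fixed $\gamma_c$ and $\gamma=n^{-\alpha}$, the exponent of $n$ in $\lambda_*$ is optimal for every $\alpha>0$ unless $\mathrm P=\mathrm{NP}$. For $\alpha>2$ we also find the constant: the problem passes from NP-hard to tractable at $2\lambda_*$. For an arbitrary ridge and $n_1$ copyrighted rows, we give an $O(n_1+\ln^2 n)$-approximation and show that the ratio $n_1^{1-\eta}$ is NP-hard.
\end{abstract}

\section{Introduction}

A generative model may reproduce protected material from its training set. Chu, Song and Yang \cite{csy24} proposed to counter this during training, by penalizing a good fit to the protected data. In the softmax regression model of attention \cite{dls23}, their objective is
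\[
L(x)=0.5\,\ell(x)+\gamma_c\,\ell_1(x)^{-1}+0.5\,\|WAx\|_2^2 .
\]
Here $A\in\R^{n\times d}$, $W=\diag(w)$, $\ell$ is the squared error of the softmax output, and $\ell_1$ is the part of that error on the $n_1$ copyrighted rows.

The main theorem of \cite{csy24} says that an approximate Newton method converges linearly to the minimizer $x^*$, at a cost of $\wt O(\nnz(A)+d^\omega)$ per step. It assumes a starting point with $\|x_0-x^*\|_2\le 0.1\,l/(n^{1.5}e^{\Theta(R^2)})$, where $R\ge10$ bounds $\|A\|$ and $\|x^*\|_2$, and $l$ is a strong convexity parameter. The lemmas behind it also assume that the loss in the denominator is at least $\gamma\in(0,1)$ wherever they are applied, and that
\begin{equation}\label{eq:old}
w_i^2\ge 8+200\gamma_c\gamma^{-3}+l/\sigma_{\min}(A)^2\qquad\text{for all } i .
\end{equation}
The obstacle to a global result is the pole of $1/\ell_1$. It can split the landscape into several wells, however large the ridge is.

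This paper makes three contributions.
\begin{enumerate}
\item \textbf{Global minimization} (Theorem~\ref{thm:main}). We compute $x^*$ starting from $x_0=0$, with no norm bounds, and with $\ell_1\ge\gamma$ assumed only at $x^*$. Condition \eqref{eq:old} is relaxed to $w_i^2\ge\max\{200\lambda_*,5/\ln n\}$. The cost $d^\omega$ is paid once instead of at every step.
\item \textbf{Matching lower bounds} (Theorems~\ref{thm:hard} and~\ref{thm:two}). For fixed $\gamma_c$ and $\gamma=n^{-\alpha}$, condition \eqref{eq:old} asks for a ridge of order $n^{3\alpha}$. We show that the right exponent is $\max\{\alpha,2\alpha-2\}$. For $\alpha>2$, the threshold for polynomial time is $(2\pm o(1))\lambda_*$.
\item \textbf{Arbitrary regularization} (Theorems~\ref{thm:approx} and~\ref{thm:protect}). With any positive ridge and no lower bound on $\ell_1$, we approximate $\min L$ within $O(n_1+\ln^2n)$ for fixed $\gamma_c$. The exponent of $n_1$ is optimal. The best attainable level of copyright protection is also hard to approximate, whatever training objective is used.
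\end{enumerate}

The main idea is to compare a global minimizer $x$ with its multiples $tx$, $0\le t\le1$. If $x$ is far from the origin, shrinking it lowers the rest of the objective, so shrinking cannot raise $\ell_1$. The copyrighted residual is then bounded along the whole segment. A Markov-type inequality for softmax turns this into a bound on its derivative, and that derivative is too small to balance the ridge. Hence $x$ lies near the origin, where the softmax Jacobian has norm $O(1/n)$.

\section{Related Work}

\noindent\textbf{Copyright Protection.} Vyas, Kakade and Barak \cite{vkb23} define near access-freeness and enforce it by combining models trained on different parts of the data. Later methods use model fusion \cite{adpy25} or unlearning \cite{dll+25}. Those guarantees are of a different kind from the loss gap studied in \cite{csy24} and here.

\medskip\noindent\textbf{Softmax Regression.} The local Newton analysis in \cite{csy24} builds on work on exponential regression \cite{lsz23} and softmax regression \cite{dls23}, which also assumes a warm start. To our knowledge, \cite{csy24} is the best earlier guarantee for the objective $L$, and no lower bounds for its reciprocal penalty were known.

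\medskip\noindent\textbf{Optimization and Hardness.} We borrow several tools. Continuing an inverse barrier by its tangent line is the extended penalty of Kavlie and Moe \cite{km71}. Bounding the third derivative of log-sum-exp by its second is quasi-self-concordance \cite{bac10,abs21}. Reusing one sketched preconditioner follows \cite{rt08}. One of our reductions uses Nesterov's cubic form \cite{nes03} of the Motzkin--Straus theorem \cite{ms65}, and the other starts from Zuckerman's theorem \cite{zuc07}.

\section{Preliminary}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} states the problem.

\subsection{Notations}\label{sec:notation}

For $z\in\R^n$, let $p(z):=\exp(z)/\langle\exp(z),\one_n\rangle$. Its Jacobian is $J(z):=\diag(p(z))-p(z)p(z)^\top$. We write $\|\cdot\|$ for the spectral norm, $\|x\|_H:=(x^\top Hx)^{1/2}$, $\nnz(A)$ for the number of nonzero entries of $A$, and $\omega$ for the exponent of matrix multiplication. Running times count real arithmetic operations and evaluations of elementary functions, as in \cite{csy24}. The hard instances have rational entries of polynomial length.

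\subsection{Problem Definition}\label{sec:problem}

Throughout, $n=n_1+n_2$ with $n_1,n_2\ge1$, and $A\in\R^{n\times d}$ has full column rank. The target satisfies $b\ge0$ and $\|b\|_2\le1$. We assume $\gamma_c>0$ and $\lambda:=\min_iw_i^2>0$. The matrix $P\in\R^{n\times n}$ projects onto the first $n_1$ coordinates, which are the copyrighted ones. We put $H:=A^\top W^2A$, so that $\lambda A^\top A\preceq H$.

\begin{definition}[Copyright Regression, \cite{csy24}]
Let $f(x):=p(Ax)$ and $c(x):=f(x)-b$. Let $\ell(x):=\|c(x)\|_2^2$, $\ell_1(x):=\|Pc(x)\|_2^2$ and $\ell_2:=\ell-\ell_1$. Define
\[
G(x):=0.5\,\ell(x)+0.5\,\|x\|_H^2,\qquad L(x):=G(x)+\gamma_c/\ell_1(x),
\]
with $L(x)=+\infty$ when $\ell_1(x)=0$.
\end{definition}

Thus we read the copyrighted output $f_1$ of \cite{csy24} as the first $n_1$ entries of $f$, which makes $\ell_2$ the loss on the other rows. We assume that $L$ is finite somewhere. It is lower semicontinuous and coercive, so it attains its minimum $L^*$.

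\begin{definition}[Protection level, \cite{csy24}]
Let $\tau(x):=\ell_1(x)/n_1-\ell_2(x)/n_2$. The parameter $x$ is $\tau$-Copyright-Protected if $\tau(x)\ge\tau$.
\end{definition}

\section{Methodology: Clipped Copyright Regression}

We remove the pole in Section~\ref{sec:clip}, state the ridge condition in Section~\ref{sec:reg}, and give the algorithm in Section~\ref{sec:alg}.

\subsection{Clipping}\label{sec:clip}

\begin{definition}[Clipped objective]
Given $\gamma>0$, let $\chi(s):=1/s$ for $s\ge\gamma$ and $\chi(s):=2/\gamma-s/\gamma^2$ for $s\le\gamma$. Define $\wh L(x):=G(x)+\gamma_c\,\chi(\ell_1(x))$.
\end{definition}

The function $\chi$ is positive, strictly decreasing and continuously differentiable. Hence $\wh L$ attains its minimum. We have $\wh L\le L$, with equal values and gradients wherever $\ell_1\ge\gamma$. By the chain rule,
\begin{equation}\label{eq:grad}
\nabla\wh L(x)=Hx+A^\top J(Ax)\Big(c(x)-\frac{2\gamma_c\,Pc(x)}{\max\{\ell_1(x),\gamma\}^2}\Big).
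\end{equation}

\subsection{Regularization}\label{sec:reg}

\begin{definition}[Admissible ridge]\label{def:adm}
Let $N:=n\sqrt\gamma$, $\Lambda:=\ln(1+N^2)$ and $\lambda_*:=\gamma_c/(\gamma\Lambda)$. The ridge is \emph{admissible} if
\[
\lambda\ge\max\{K\lambda_*,\ 5/\ln n\}
\]
in one of the following two settings, each of which also fixes a radius $r_0$ and a rate $\mu$.
\begin{itemize}
\item[(A)] $K=200$, with no restriction on $n$ and $\gamma$. Here $r_0:=1/2$ and $\mu:=1/2$.
\item[(B)] $K=2+\zeta$ for some $\zeta\in(0,1)$, and $r_0:=(\ln n)/n+2N$ is at most $\zeta/100$. Here $\mu:=\zeta/4$.
\end{itemize}
\end{definition}

\begin{remark}
Condition \eqref{eq:old} implies admissibility in setting (A). Indeed $5/\ln2<8$, and for $\gamma<1$ we have $\Lambda\ge\ln(1+4\gamma)\ge\gamma$, so $\lambda_*\le\gamma_c\gamma^{-2}\le\gamma_c\gamma^{-3}$.
\end{remark}

\subsection{Algorithm}\label{sec:alg}

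The algorithm receives $A,b,w,n_1,\gamma_c$ and $\gamma$. It computes one matrix $\wt H$ with $0.9H\preceq\wt H\preceq1.1H$ by row sampling (Fact~\ref{fact:sketch}), inverts it, and runs
\begin{equation}\label{eq:iter}
x_0=0,\qquad x_{t+1}=x_t-0.2\,\wt H^{-1}\nabla\wh L(x_t).
\end{equation}

\section{Optimization Properties of the Objective Function}

We state the Markov-type inequality in Section~\ref{sec:three}. It locates the minimizers in Section~\ref{sec:local}, and Section~\ref{sec:curv} bounds the curvature around them.

\subsection{A Three-Point Inequality for Softmax}\label{sec:three}

Markov's inequality bounds the derivative of a polynomial by its values. Softmax behaves in the same way along a line, with a constant independent of $n$.

\begin{lemma}\label{lem:three}
For all $z,a\in\R^n$ with $\|a\|_2\le1/4$,
\[
\|PJ(z)a\|_2\le7\max_{k\in\{0,1,2\}}\|P(p(z+ka)-b)\|_2 .
\]
\end{lemma}

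The proof is in Appendix~\ref{app:three}.

\subsection{Minimizers Are Close to the Origin}\label{sec:local}

Call $x$ a \emph{candidate} if it is a global minimizer of $\wh L$, or a global minimizer of $L$ with $\ell_1(x)\ge\gamma$.

\begin{lemma}\label{lem:local}
If the ridge is admissible, every candidate $x$ satisfies $\nabla\wh L(x)=0$ and $\|x\|_H\le r_0\sqrt\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:local}.

\subsection{The Clipped Objective Is Well Conditioned}\label{sec:curv}

\begin{lemma}\label{lem:curv}
Suppose the ridge is admissible, and let $\mathcal B:=\{x:\|x\|_H\le2.2\,r_0\sqrt\lambda\}$. For all $x,y\in\mathcal B$ there is a symmetric matrix $S$ with
\[
\nabla\wh L(x)-\nabla\wh L(y)=S(x-y),\qquad \mu H\preceq S\preceq4H .
\]
\end{lemma}

The proof is in Appendix~\ref{app:curv}.

\section{Optimization and Copyright Protection Guarantees}

Section~\ref{sec:main} gives the main theorem, and Section~\ref{sec:sharp} shows that its threshold is sharp. Section~\ref{sec:any} treats an arbitrary ridge, and Section~\ref{sec:prot} turns to protection.

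\subsection{Minimizing Loss Guarantee}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Let $\gamma>0$ and $\epsilon,\delta\in(0,0.1)$, and suppose the ridge is admissible. Then $\wh L$ has a unique minimizer $\wh x$, and the following hold.
\begin{itemize}
\item Part 1. $L$ has a global minimizer with $\ell_1\ge\gamma$ if and only if $\ell_1(\wh x)\ge\gamma$. In that case $\wh x$ is the only global minimizer of $L$.
\item Part 2. With probability at least $1-\delta$, the iterates \eqref{eq:iter} satisfy
\[
\|A(x_t-\wh x)\|_2\le\epsilon_t:=(1-\mu/6)^t\qquad\text{for all }t\ge0.
\]
In particular $\|x_T-\wh x\|_2\le\epsilon$ for $T=O\big(\mu^{-1}\log(2+1/(\epsilon\,\sigma_{\min}(A)))\big)$.
\item Part 3. The total running time is
\[
O\big((\nnz(A)+n+d^\omega)\poly\log(n/\delta)+T\,(\nnz(A)+n+d^2)\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{The Threshold Is Sharp}\label{sec:sharp}

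\begin{theorem}\label{thm:hard}
Fix rationals $\gamma_c,\alpha>0$ and $\eta,\zeta\in(0,1)$, and let $\gamma=n^{-\alpha}$. Consider instances in which $b$ is a probability vector, all $w_i$ equal the same positive integer, and every global minimizer of $L$ has $\ell_1\ge\gamma$.
\begin{itemize}
\item Part 1. If $\alpha\le2$, it is NP-hard to approximate $L^*$ within a factor $n_1^{1-\eta}$, even when $\lambda\ge n^{-\eta}\lambda_*$ and $n=\poly(n_1)$.
\item Part 2. If $\alpha>2$, it is NP-hard to approximate $L^*$ within a factor $1+n^{-\alpha}$, even when $\lambda\ge(2-\zeta)\lambda_*$.
\end{itemize}
In both cases it is NP-hard to find a point within distance $n^{-C}$ of a global minimizer, for a suitable constant $C$.
\end{theorem}

The proof is in Appendices~\ref{app:hard1} and~\ref{app:hard2}. For $\alpha>2$ and large $n$, setting (B) applies as soon as $\lambda\ge(2+\zeta)\lambda_*$, so the constant $2$ is exact. Table~\ref{tab} summarizes the bounds.

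\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Loss bound $\gamma$ & \cite{csy24}, warm start & Theorem~\ref{thm:main}, from $0$ & NP-hard\\
\hline
constant & $\Theta(1)$ & $O(1/\ln n)$ & not addressed\\
$n^{-\alpha}$, $0<\alpha<2$ & $\Theta(n^{3\alpha})$ & $O(n^\alpha/\ln n)$ & $n^{\alpha-\eta}$\\
$n^{-2}$ & $\Theta(n^6)$ & $O(n^2)$ & $n^{2-\eta}$\\
$n^{-\alpha}$, $\alpha>2$ & $\Theta(n^{3\alpha})$ & $(2+\zeta)\gamma_cn^{2\alpha-2}$ & $(2-\zeta)\gamma_cn^{2\alpha-2}$\\
\hline
\end{tabular}
\caption{Ridge strength $\lambda$ for fixed $\gamma_c$, large $n$, and arbitrarily small constants $\eta,\zeta>0$.}\label{tab}
\end{table}

The uniqueness in Theorem~\ref{thm:main} already fails at a constant multiple of $\lambda_*$. For that conclusion, the logarithm in $\lambda_*$ is therefore also correct.

\begin{theorem}\label{thm:two}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge3$ and $0<\gamma\le0.1c_0\min\{1,\gamma_c\}$, some instance with $\lambda=c_0\lambda_*\ge5/\ln n$ has at least two global minimizers, and all of them satisfy $\ell_1\ge\gamma$.
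\end{theorem}

The proof is in Appendix~\ref{app:two}.

\subsection{Arbitrary Regularization}\label{sec:any}

\begin{theorem}\label{thm:approx}
Given any instance and any number $U\ge L^*$, one can compute a point $x$ with
\[
L(x)\le\big(16n_1+4(3+\ln n)^2+(2\gamma_c)^{-1/2}\big)\,L^*
\]
in time $\poly(n,\log(2+U+1/\gamma_c+1/\lambda))$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Any finite value of $L$ can serve as $U$. By Part 1 of Theorem~\ref{thm:hard}, the exponent of $n_1$ cannot be lowered unless $\mathrm P=\mathrm{NP}$.

\subsection{Copyright Protection}\label{sec:prot}

The protection theorem of \cite{csy24} is stated under additional assumptions on $\ell_1(x^*)$ and $\ell_2(x^*)$. Some assumption is needed: if $\ell_1(0)>0$, then $x^*\to0$ as $\lambda\to\infty$, so $\gamma_c$ alone gives no lower bound on $\ell_1(x^*)$. With an admissible ridge, optimality and protection can instead be certified from the output.

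\begin{theorem}\label{thm:protect}
\leavevmode
\begin{itemize}
\item Part 1. On the success event of Theorem~\ref{thm:main}, suppose that $\sqrt{\ell_1(x_t)}\ge\sqrt\gamma+\epsilon_t$. Then $L$ has a unique global minimizer $x^*=\wh x$, and $|\tau(x^*)-\tau(x_t)|\le3\epsilon_t$. This test passes for all large $t$ whenever $\ell_1(\wh x)>\gamma$.
\item Part 2. For every $\eta\in(0,1)$, it is NP-hard to approximate $\sup_x\tau(x)$ within a factor $n_1^{1-\eta}$, even when this supremum is positive.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:protect}.

\section{Conclusion}

Copyright regression can be minimized globally without a warm start, and the ridge needed for its reciprocal penalty is governed by $\gamma_c/(\gamma\ln(1+n^2\gamma))$. For polynomially small $\gamma$ the exponent is optimal, and for $\gamma\le n^{-2-\Omega(1)}$ we have found the exact constant.

Two limitations remain. The term $5/\ln n$ handles the ordinary fitting loss, and we do not claim that it is optimal. Also, an admissible ridge, and hence any ridge satisfying \eqref{eq:old}, forces $\|A\wh x\|_2\le1/2$, so the output stays within a constant factor of uniform. Minimizers farther from uniform require a weaker ridge, where Theorem~\ref{thm:approx} still applies.

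\appendix
\section*{Appendix}

\textbf{Road map.} Appendix~\ref{app:prelim} collects basic facts. Appendices~\ref{app:three}--\ref{app:curv} prove the three structural lemmas, and Appendix~\ref{app:main} derives the main theorem. Appendix~\ref{app:lower} contains the lower bounds, Appendix~\ref{app:approx} the approximation algorithm, and Appendix~\ref{app:protect} the protection results.

\section{Preliminary}\label{app:prelim}

Since $f(x)$ and $b$ are nonnegative with norm at most $1$, we have $\ell(x)\le2$. Put $j(r):=\min\{1/2,e^r/n\}$ and $D(a):=\max_ia_i-\min_ia_i$. Note that $D(a)\le\sqrt2\|a\|_2$.

\begin{fact}\label{fact:J}
For $z,a,u\in\R^n$, let $\dot J:=\frac{\mathrm d}{\mathrm ds}J(z+sa)|_{s=0}$.
\begin{itemize}
\item Part 1. $\|J(z)\|\le j(\|z\|_2)$.
\item Part 2. $|u^\top\dot Ju|\le D(a)\,u^\top J(z)u$. Hence $\|\dot J\|\le\sqrt2\|a\|_2\|J(z)\|$.
\end{itemize}
\end{fact}

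\begin{proof}
View vectors as random variables under $p(z)$. Then $u^\top J(z)u=\Var(u)\le D(u)^2/4\le\|u\|_2^2/2$. Also $J(z)\preceq\diag(p(z))$. If $\bar z$ is the average entry of $z$, Jensen's inequality gives $p(z)_i\le e^{z_i-\bar z}/n\le e^{\|z\|_2}/n$. This proves Part 1. Differentiating the variance gives $u^\top\dot Ju=\E[(a-\E a)(u-\E u)^2]$, which proves Part 2.
\end{proof}

\begin{fact}\label{fact:scalar}
\leavevmode
\begin{itemize}
\item Part 1. For $r\ge1/2$, $j(r)\ln n\le(r+\ln2)/2$.
\item Part 2. $\Lambda\le\min\{N,N^2\}$ and $\Lambda/N\le(1+\Lambda)e^{-\Lambda/2}$.
\end{itemize}
\end{fact}

\begin{proof}
Part 1 is immediate for $n\le2e^r$, and $(\ln n)/n$ decreases for $n\ge2e^r>e$. For Part 2, the derivative of $\ln(1+N^2)$ is at most $\min\{1,2N\}$. Moreover $N^2=e^\Lambda(1-e^{-\Lambda})\ge e^\Lambda\Lambda/(1+\Lambda)$, so $\Lambda/N\le\sqrt{\Lambda(1+\Lambda)}\,e^{-\Lambda/2}$.
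\end{proof}

\begin{fact}[Row sampling, \cite{clm+15}; see also Lemma 8.5 of \cite{dls23}]\label{fact:sketch}
Given $A$ and $W$, one can compute in time $O((\nnz(A)+n+d^\omega)\poly\log(n/\delta))$ a symmetric matrix $\wt H$ that satisfies $0.9H\preceq\wt H\preceq1.1H$ with probability at least $1-\delta$.
\end{fact}

We use admissibility in the form
\begin{equation}\label{eq:adm}
\frac1\lambda\le\frac{\ln n}5,\qquad
\frac{\gamma_c}{\lambda\gamma}\le\frac\Lambda K,\qquad
\frac{\gamma_c}{\lambda n\gamma^{3/2}}\le\frac{\Lambda}{KN},\qquad
\frac{\gamma_c}{\lambda n^2\gamma^2}\le\frac{\Lambda}{KN^2}\le\frac1K .
\end{equation}

\section{The Three-Point Inequality}\label{app:three}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $D:=\sqrt2/4\ge D(a)$. Fix a coordinate $i$, and put $q(s):=p(z+sa)_i$ and $\phi:=\ln q$. Then $\phi'(s)=a_i-\langle p(z+sa),a\rangle$, so $|\phi'|\le D$. Also $\phi''=-V$, where $V(s):=a^\top J(z+sa)a\ge0$. Part 2 of Fact~\ref{fact:J} gives $|V'|\le DV$, and so $V(s')\ge e^{-D|s-s'|}V(s)$.

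Let $u_1:=\phi(1)-\phi(0)$ and $u_2:=\phi(2)-\phi(1)$. Taylor's formula gives
\begin{align*}
\phi'(0)-u_1&=\int_0^1(1-s)V(s)\,\mathrm ds=:I\ge0,\\
u_1-u_2&=\int_0^1(1-s)\big(V(1-s)+V(1+s)\big)\,\mathrm ds\ge2e^{-D}I,
\end{align*}
where the last step uses that $1-s$ and $1+s$ are both within distance $1$ of $s$. Therefore
\[
|\phi'(0)|\le(1+e^D/2)|u_1|+(e^D/2)|u_2| .
\]
The inequality $|e^s-e^{s'}|\ge|s-s'|e^{(s+s')/2}$, together with $|\phi'|\le D$, gives
\[
q(0)|u_1|\le e^{D/2}|q(1)-q(0)|,\qquad q(0)|u_2|\le e^{3D/2}|q(2)-q(1)| .
\]
Now $q'(0)=q(0)\phi'(0)$, $(1+e^D/2)e^{D/2}<2.1$ and $e^{5D/2}/2<1.3$. Hence
\[
|(J(z)a)_i|=|q'(0)|\le2.1\,|q(1)-q(0)|+1.3\,|q(2)-q(1)| .
\]
Take the Euclidean norm over $i\le n_1$. Each of the two difference vectors has norm at most twice the maximum in the lemma, and $2(2.1+1.3)<7$.
\end{proof}

\section{Location of the Minimizers}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
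Let $x$ be a candidate. It is stationary for $\wh L$, because $\nabla L=\nabla\wh L$ where $\ell_1\ge\gamma$. Both penalties are strictly decreasing in $\ell_1$, so global minimality gives, for every $y$,
\begin{equation}\label{eq:mono}
G(y)\le G(x)\quad\Longrightarrow\quad\ell_1(y)\le\ell_1(x).
\end{equation}
Put $z:=Ax$, $g:=\ell_1(x)$ and $r:=\|x\|_H/\sqrt\lambda\ge\|z\|_2$. The inner product of \eqref{eq:grad} with $x$ gives
\begin{equation}\label{eq:stat}
\lambda r^2\le\sqrt2\,j(r)\,r+\frac{2\gamma_c\sqrt g}{\max\{g,\gamma\}^2}\,\|PJ(z)z\|_2 .
\end{equation}
We first show that $r<1/2$. Suppose to the contrary that $r\ge1/2$.

\medskip\noindent\textbf{Step 1: the residual is bounded along the segment.} By \eqref{eq:adm} and Part 1 of Fact~\ref{fact:scalar},
\begin{equation}\label{eq:fit}
\sqrt2\,j(r)\le\frac{\sqrt2}{10}(r+\ln2)\,\lambda\le0.34\,\lambda r .
\end{equation}
For $t\in[0,1]$, the derivative of $0.5\,\ell(tx)$ in $t$ is at most $\sqrt2\,j(r)r$ in absolute value. Hence
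\[
G(x)-G(tx)\ge0.5(1-t^2)\lambda r^2-0.34(1-t)\lambda r^2\ge0 .
\]
By \eqref{eq:mono}, $\ell_1(tx)\le g$ for all $t\in[0,1]$.

\medskip\noindent\textbf{Step 2: two bounds on $r$.} Apply Lemma~\ref{lem:three} with $a=-z/(4r)$. Since $r\ge1/2$, its three points lie on the segment from $0$ to $z$. Step 1 then gives $\|PJ(z)z\|_2\le28r\sqrt g$. Substituting this and \eqref{eq:fit} into \eqref{eq:stat} gives $0.66\lambda r^2\le56\gamma_cr/\gamma$. By \eqref{eq:adm},
\begin{equation}\label{eq:r1}
r\le85\Lambda/K .
\end{equation}
Fact~\ref{fact:J} also gives $\|PJ(z)z\|_2\le re^r/n$. Using this bound instead, we get $0.66\lambda r^2\le2\gamma_c\gamma^{-3/2}re^r/n$, and so
\begin{equation}\label{eq:r2}
r\le3.1\,e^r\Lambda/(KN).
\end{equation}

\medskip\noindent\textbf{Step 3: contradiction.} In setting (A), \eqref{eq:r1} gives $r\le0.45\Lambda$. By \eqref{eq:r2} and Part 2 of Fact~\ref{fact:scalar},
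\[
r\le\frac{3.1}{200}(1+\Lambda)e^{-\Lambda/20}\le\frac{3.1\cdot20}{200}<\frac12 .
\]
In setting (B), $\Lambda\le N^2\le1/40000$, so \eqref{eq:r1} alone gives $r<1/2$.

Thus $r<1/2$ in both settings, which finishes (A). In (B), we may assume $r>0$. We use $\|J(z)\|\le j(r)\le e^{1/2}/n$ in \eqref{eq:stat} and obtain
\[
r\le\frac{e^{1/2}}{n\lambda}\big(\sqrt2+2\gamma_c\gamma^{-3/2}\big)\le\frac{\ln n}{2n}+\frac{4\Lambda}{KN}\le r_0,
\]
where the second step follows from \eqref{eq:adm}, and the third from $\Lambda\le N^2$ and $K\ge2$.
\end{proof}

\section{Bounds on the Hessian}\label{app:curv}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $\wh L(x)=h(Ax)+0.5\|x\|_H^2$, where $h(z):=\Psi(p(z)-b)$ and
\[
\Psi(c):=0.5\|c\|_2^2+\gamma_c\chi(\|Pc\|_2^2).
\]
Let $g:=\|Pc\|_2^2$. The two branches of $\chi$ give the Hessians
\[
I-2\gamma_c\gamma^{-2}P\quad(g\le\gamma),\qquad
I-2\gamma_cg^{-2}P+8\gamma_cg^{-3}(Pc)(Pc)^\top\quad(g\ge\gamma).
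\]
On either branch, at $c=p(z)-b$, we therefore have
\[
-2\gamma_c\gamma^{-2}I\preceq\nabla^2\Psi\preceq(1+6\gamma_c\gamma^{-2})I,\qquad
\|\nabla\Psi\|_2\le\sqrt2+2\gamma_c\gamma^{-3/2}.
\]
On $A\mathcal B$ we have $\|J\|\le j:=j(2.2r_0)$. The chain rule gives
\[
a^\top\nabla^2h\,a=(Ja)^\top\nabla^2\Psi\,(Ja)+\langle\nabla\Psi,\dot Ja\rangle .
\]
By Part 2 of Fact~\ref{fact:J} and $j\le1/2$, each branch satisfies
\[
-\beta I\preceq\nabla^2h\preceq3\beta I,\qquad\text{where }\beta:=2j+3j\gamma_c\gamma^{-3/2}+2j^2\gamma_c\gamma^{-2}.
\]
By \eqref{eq:adm},
\[
\frac\beta\lambda\le\frac{2j\ln n}5+\frac{3\,(nj)\,\Lambda}{KN}+\frac{2(nj)^2}K .
\]
In setting (A), $nj\le e^{1.1}<3.01$. Fact~\ref{fact:scalar} gives $\beta/\lambda\le0.359+0.046+0.091<1/2$. In setting (B), $nj\le e^{2.2r_0}\le1.03$ and $(nj)^2\le1+5r_0$. The first two terms sum to at most $r_0$, so
\[
\beta/\lambda\le r_0+(1+5r_0)(1-\zeta/3)\le1-\zeta/3+6r_0\le1-\zeta/4 .
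\]
In both settings $\beta\le(1-\mu)\lambda$. Since $\lambda A^\top A\preceq H$, each branch satisfies $\mu H\preceq H+A^\top\nabla^2h\,A\preceq4H$.

On the segment from $y$ to $x$, the function $\ell_1-\gamma$ is real analytic. It therefore vanishes identically or has finitely many zeros. So the segment splits into finitely many pieces, on each of which $\nabla\wh L$ equals the gradient of a single branch. Let $S$ be the average of the corresponding Hessians along the segment.
\end{proof}

\section{Minimizing Loss Guarantee}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:curv}, $\wh L$ has at most one stationary point in $\mathcal B$. By Lemma~\ref{lem:local}, every candidate is such a point. Since $\wh L$ attains its minimum, there is exactly one candidate $\wh x$, and it is the unique minimizer of $\wh L$.

\medskip\noindent\textbf{Proof of Part 1.} A global minimizer of $L$ with $\ell_1\ge\gamma$ is a candidate, so it equals $\wh x$. Conversely, if $\ell_1(\wh x)\ge\gamma$, then every $x\ne\wh x$ satisfies $L(x)\ge\wh L(x)>\wh L(\wh x)=L(\wh x)$.

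\medskip\noindent\textbf{Proof of Part 2.} Condition on the event in Fact~\ref{fact:sketch}. If $x_t\in\mathcal B$, Lemma~\ref{lem:curv} gives
\[
x_{t+1}-\wh x=(I-0.2\wt H^{-1}S_t)(x_t-\wh x),\qquad\mu H\preceq S_t\preceq4H .
\]
The eigenvalues of $0.2\wt H^{-1/2}S_t\wt H^{-1/2}$ lie in $[\mu/5.5,\,8/9]$. Hence this step contracts the $\wt H$-norm of the error by a factor $1-\mu/6$. If $x_0,\dots,x_{t-1}\in\mathcal B$, it follows that
\[
\|x_t-\wh x\|_H\le\sqrt{11/9}\;\epsilon_t\|\wh x\|_H\le1.11\,\epsilon_t\,r_0\sqrt\lambda .
\]
Then $\|x_t\|_H\le2.11r_0\sqrt\lambda$, so $x_t\in\mathcal B$. By induction from $x_0=0$, the bound holds for every $t$. It gives $\|A(x_t-\wh x)\|_2\le1.11r_0\epsilon_t\le\epsilon_t$.

\medskip\noindent\textbf{Proof of Part 3.} Fact~\ref{fact:sketch} and one matrix inversion account for the first term. The matrix $J$ is diagonal plus rank one, and $Hx=A^\top(W^2(Ax))$. So \eqref{eq:grad} costs $O(\nnz(A)+n)$ operations. Multiplication by $\wt H^{-1}$ costs $O(d^2)$.
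\end{proof}

\section{Lower Bounds}\label{app:lower}

Both reductions start from a graph with $m$ vertices and edge set $\mathcal E$. We take $n=m^k$, where $k$ is a sufficiently large constant depending on the fixed parameters. Asymptotic notation refers to $m\to\infty$. We describe each row of $A$ by its linear form, and write $w$ for the common weight.

\subsection{Reduction from Independent Set}\label{app:hard1}

Zuckerman \cite{zuc07} proved that, for every $\eta'>0$, it is NP-hard to approximate the independence number $\iota$ of an $m$-vertex graph within a factor $m^{1-\eta'}$.

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:hard}]
Decreasing $\eta$ strengthens the claim, so assume $\eta<\alpha$. Fix a rational $\theta$ with $\alpha-\eta/2<2\theta<\alpha$. Then $0<\theta<1$. Let $Q:=\lceil\log_2n\rceil\ge\ln n$. The variables are $x_1,\dots,x_m,s$, and the rows are:
\begin{itemize}
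\item $x_i$ for each vertex $i$, these being the $n_1=m$ copyrighted rows;
\item $Q(x_i-s)$ for each vertex $i$, and $Q(x_i+x_{i'})$ for each edge $ii'$;
\item one row $s/(1-\theta)$;
\item zero rows, at least $n/2$ of them, to reach $n$ rows in total.
\end{itemize}
Let $b$ be zero on the copyrighted rows and uniform on the others. Choose an integer $w$ with $2\gamma_cn^{\alpha-\eta}\le w^2=O(n^{\alpha-\eta})$. Since $\alpha\le2$, we have $\Lambda\ge\ln2$, and so $w^2\ge n^{-\eta}\lambda_*$.

\medskip\noindent\textbf{Upper bound on $\ell_1$.} At any point, let $Z\ge n/2$ be the softmax normalizer. Every row has value at most $\ln Z$. Hence $x_i\le(1-\theta+1/Q)\ln Z$, and
\[
f_i\le Z^{-\theta+1/Q}\le2e\,n^{-\theta}.
\]
For an edge $ii'$ we have $\min\{x_i,x_{i'}\}\le(\ln Z)/Q$, so $\min\{f_i,f_{i'}\}\le Z^{-1+1/Q}\le2e/n$. The vertices with $f_i>2e/n$ thus form an independent set. Taking $k$ large enough that $m\le n^{2-2\theta}$, we get at every point
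\begin{equation}\label{eq:up}
\ell_1\le4e^2(\iota n^{-2\theta}+mn^{-2})\le60\,\iota\,n^{-2\theta}.
\end{equation}

\medskip\noindent\textbf{A good point.} Let $s=(1-\theta)\ln n$. Set $x_i=s$ on a maximum independent set and $x_i=-s$ elsewhere. Every row containing $Q$ is then nonpositive. So $Z\le mn^{1-\theta}+2n\le3n$ when $m\le n^\theta$, and at this point
\begin{equation}\label{eq:low}
\ell_1\ge\iota\,n^{-2\theta}/9 .
\end{equation}
There are $O(m^2)$ nonzero rows, each of absolute value $O(\ln^2n)$. For $k>6/\eta$, this gives
\[
G\le1+O(n^{\alpha-\eta}m^2\ln^4n)=o(n^{2\theta}/m).
\]
Combining this with \eqref{eq:up} and \eqref{eq:low},
\[
\frac{\gamma_cn^{2\theta}}{60\,\iota}\le L^*\le\frac{10\gamma_cn^{2\theta}}{\iota}.
\]
Every global minimizer has $\ell_1\ge\gamma_c/L^*\ge n^{-2\theta}/10\ge\gamma$, as required. An $m^{1-\eta}$-approximation of $L^*$ approximates $\iota$ within $600m^{1-\eta}\le m^{1-\eta/2}$, which is NP-hard.
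\end{proof}

\subsection{Reduction from Clique}\label{app:hard2}

The Motzkin--Straus theorem \cite{ms65} states that the maximum of $\sum_{ii'\in\mathcal E}u_iu_{i'}$ over probability vectors $u$ is $(1-1/\kappa)/2$, where $\kappa$ is the clique number.

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:hard}]
Assume $\mathcal E\neq\emptyset$. There is a variable $x_i$ for each vertex and a variable $y_{ii'}$ for each edge. The copyrighted rows are:
\begin{itemize}
\item $sx_i+s'x_{i'}+ss'y_{ii'}$ for each edge $ii'$ and all signs $s,s'\in\{\pm1\}$;
\item $2(m-\deg i)$ copies of the pair of rows $x_i,-x_i$ for each vertex;
\item $2(m-1)$ copies of the pair of rows $y_{ii'},-y_{ii'}$ for each edge.
\end{itemize}
These are $O(m^3)$ rows. All other rows are zero, and $b=\one_n/n$. Since $\alpha>2$, we have $\lambda_*=(1+o(1))\gamma_cn^{2\alpha-2}$. Choose an integer $w$ with $w^2=(2-\zeta/2+o(1))\gamma_cn^{2\alpha-2}$. Then $w^2\ge(2-\zeta)\lambda_*$ for large $m$.

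\medskip\noindent\textbf{Step 1: the cubic form.} Summing over the signs shows that the vector $z$ of row values satisfies
\[
\sum_iz_i=0,\qquad\|z\|_2^2=4m(\|x\|_2^2+\|y\|_2^2),\qquad\sum_iz_i^3=24\sum_{ii'\in\mathcal E}x_ix_{i'}y_{ii'} .
\]
For $z\ne0$, let $\vartheta:=\sum_iz_i^3/\|z\|_2^3\in[-1,1]$. Subject to $\|x\|_2^2=t$ and $\|y\|_2^2=1-t$, Cauchy--Schwarz and Motzkin--Straus show that the maximum of $\sum x_ix_{i'}y_{ii'}$ is $t\sqrt{1-t}\sqrt{(1-1/\kappa)/2}$. The best $t$ is $2/3$. So the maximum of $\vartheta$ is
\[
\vartheta_{\max}=m^{-3/2}\sqrt{\tfrac23(1-1/\kappa)} .
\]
Different values of $\kappa$ give values of $\vartheta_{\max}$ that are $\Omega(m^{-7/2})$ apart.

\medskip\noindent\textbf{Step 2: expansion of $\ell_1$.} Let $\rho:=\|z\|_2\le1$. Since $\sum_iz_i=0$, the normalizer is $n+O(\rho^2)$. Therefore
\[
nc_i=z_i+z_i^2/2+O(|z_i|^3+\rho^2/n).
\]
The vector of error terms has norm $O(\rho^3+\rho^2n^{-1/2})$. As $Pz=z$, we get
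\begin{equation}\label{eq:expand}
n^2\ell_1=\rho^2\big(1+\rho\vartheta+O(\rho^2+\rho n^{-1/2})\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the minimum.} Put
\[
\rho_0:=(2\gamma_cn^2/w^2)^{1/4}=\Theta(n^{1-\alpha/2}),\quad
L_0:=w^2\rho_0^2=2\gamma_cn^2/\rho_0^2,\quad
\xi:=\rho_0^2+\rho_0n^{-1/2},
\]
and write $\rho=t\rho_0$. The fitting term is at most $1=O(\xi)L_0$. For $t>2$, the ridge alone gives $L>2L_0$. For $t<1/2$, \eqref{eq:expand} gives $L\ge(2-o(1))L_0$. For $t\in[1/2,2]$, \eqref{eq:expand} gives
\begin{equation}\label{eq:Lt}
\frac L{L_0}=1+\frac12\Big(t-\frac1t\Big)^2-\frac{\rho_0\vartheta}{2t}+O(\xi).
\end{equation}
At $t=1$ and $\vartheta=\vartheta_{\max}$, this is $1-\rho_0\vartheta_{\max}/2+O(\xi)$. On $[1/2,2]$ we have $|t-1/t|\ge|t-1|$ and $|1/t-1|\le2|t-1|$. So \eqref{eq:Lt} is always at least
\[
1-\frac{\rho_0\vartheta_{\max}}2+\frac12(t-1)^2-\rho_0|t-1|-O(\xi)\ge1-\frac{\rho_0\vartheta_{\max}}2-O(\xi).
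\]
Consequently
\[
\frac{L^*}{L_0}=1-\frac{\rho_0}2\Big(\vartheta_{\max}+O(\rho_0+n^{-1/2})\Big),
\]
and every global minimizer has $t=1+o(1)$. By \eqref{eq:expand}, every global minimizer then satisfies
\[
\ell_1=(1+o(1))\frac{\rho_0^2}{n^2}=\Big(\sqrt{\tfrac{2}{2-\zeta/2}}+o(1)\Big)n^{-\alpha}\ge\gamma .
\]
A $(1+n^{-\alpha})$-approximation of $L^*$ determines $\vartheta_{\max}$ up to an error $O(\rho_0+n^{-1/2}+n^{-\alpha}/\rho_0)$. For large $k$ this error is $o(m^{-7/2})$, so the approximation determines $\kappa$.
\end{proof}

It remains to prove the last sentence of Theorem~\ref{thm:hard}. In both constructions, $\|A\|$, $w$ and $L^*$ are at most $\poly(n)$, and $\ell_1(x^*)\ge n^{-\alpha}$ at each global minimizer $x^*$. The function $\sqrt{\ell_1}$ is $(\|A\|/2)$-Lipschitz. Hence $L$ is $\poly(n)$-Lipschitz on a ball of radius $1/\poly(n)$ around $x^*$. Also $L^*\ge\min_{s>0}(s/2+\gamma_c/s)=\sqrt{2\gamma_c}$. For large $C$, evaluating $L$ at a point within $n^{-C}$ of $x^*$ therefore approximates $L^*$ within a factor $1+n^{-\alpha}$.

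\subsection{Two Global Minimizers}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $d=1$, $A=(1,-1,0,\dots,0)^\top$, $n_1=2$, $b=\one_n/n$ and $w_i^2=\lambda=c_0\lambda_*$. For small $c_0$ we have $\Lambda\le2\ln n$, so $\lambda\ge10/\Lambda\ge5/\ln n$. The function $L$ is even and $L(0)=\infty$, so its global minimizers come in pairs $\pm x$.

For $x>0$, let $v:=e^x-1$ and $u:=\min\{1,v/n\}$. The normalizer lies in $[n,n+v]$. So only the first entry of $c$ is positive, and it lies in $[u/4,u]$. The entries of $c$ sum to zero, which gives
\[
u^2/16\le\ell_1(x)\le\ell(x)\le4u^2 .
\]
Suppose a global minimizer $x>0$ has $\ell_1(x)<\gamma$. For small $c_0$, we get $u=v/n\le4\sqrt\gamma\le1/12$. Let $x':=\ln(1+12v)$. Then $\ell_1(x')\ge9u^2\ge2\ell_1(x)$, so moving to $x'$ lowers the penalty by at least $\gamma_c/(2\gamma)$.

The fitting term rises by at most $288u^2=O(\gamma)=O(c_0\gamma_c/\gamma)$. Since $v^2\le16N^2$, the ridge term rises by
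\[
\lambda\big(\ln^2(1+12v)-\ln^2(1+v)\big)=O\big(\lambda\ln(1+v^2)\big)=O(\lambda\Lambda)=O(c_0\gamma_c/\gamma).
\]
All implied constants are absolute. For small $c_0$ we obtain $L(x')<L(x)$, a contradiction.
\end{proof}

\section{Approximation with Arbitrary Regularization}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Using a Cholesky factor of $H$, change variables so that the ridge term is $0.5\|x\|_2^2$. The rows $a_1,\dots,a_n$ of the new matrix have norm at most $\lambda^{-1/2}$. We have $\sqrt{2\gamma_c}\le L^*\le U$. The algorithm tries every $i\le n_1$ and every power of two $\rho$ with $\rho^2\in[2\sqrt{2\gamma_c},8U]$. For each pair it computes the trial points below, and it returns the best point found.

Let $x^*$ be a global minimizer. Some $\rho$ satisfies $2L^*\le\rho^2\le8L^*$. For this $\rho$ we have $\|x^*\|_2\le\rho$ and $\ell_1(x^*)\ge2\gamma_c/\rho^2$. So some $i\le n_1$ satisfies
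\[
|f_i(x^*)-b_i|\ge\Delta:=\sqrt{2\gamma_c/n_1}\,/\rho .
\]
It suffices to produce $x$ with $\|x\|_2\le(3+\ln n)\rho$ and $|f_i(x)-b_i|\ge\Delta/2$. Such a point has
\[
L(x)\le1+2n_1\rho^2+0.5(3+\ln n)^2\rho^2,
\]
and the theorem follows from $\rho^2\le8L^*$ and $1\le L^*/\sqrt{2\gamma_c}$.

\medskip\noindent\textbf{Case 1: $f_i(x^*)\ge b_i+\Delta$.} The function $\ln f_i$ is concave and $2\lambda^{-1/2}$-Lipschitz. The ellipsoid method \cite{gls88} maximizes it over $\|x\|_2\le\rho$ to additive error $\Delta/2$, in time polynomial in $n$ and $\log(2+\rho/(\Delta\sqrt\lambda))$. Its output satisfies $f_i(x)\ge f_i(x^*)e^{-\Delta/2}\ge b_i+\Delta/2$.

\medskip\noindent\textbf{Case 2: $f_i(x^*)\le b_i-\Delta$.} Let $B$ have rows $B_k:=a_k-a_i$ for $k\le n$, and let
\[
F(x):=1/f_i(x)=\sum_{k=1}^ne^{\langle B_k,x\rangle}.
\]
It is enough to find $x$ of the allowed norm with $F(x)\ge F(x^*)$. Let $B_k$ be a longest row and put $\nu:=\rho\|B_k\|_2$.

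If $\nu\ge1$, take $x=(1+\ln n)\rho B_k/\|B_k\|_2$. Then $F(x)\ge e^{\nu(1+\ln n)}\ge ne^\nu\ge F(x^*)$.

If $\nu<1$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives
\[
F(x^*)-n\le\rho\|B^\top\one_n\|_2+\rho^2\|B\|^2 .
\]
By $e^t\ge1+t$, the point of norm $2\rho$ in direction $B^\top\one_n$ has $F-n\ge2\rho\|B^\top\one_n\|_2$. (Use the origin if $B^\top\one_n=0$.) Next compute a unit vector $v$ with $\|Bv\|_2^2\ge\|B\|^2/2$, for example by the power method started from each coordinate vector. By $\cosh t\ge1+t^2/2$, one of the points $\pm3\rho v$ has $F-n\ge2\rho^2\|B\|^2$. One of these three points therefore satisfies $F(x)\ge F(x^*)$.
\end{proof}

\section{Copyright Protection}\label{app:protect}

\begin{proof}[Proof of Theorem~\ref{thm:protect}]
\textbf{Proof of Part 1.} By Fact~\ref{fact:J} and Theorem~\ref{thm:main}, $\|c(x_t)-c(\wh x)\|_2\le\epsilon_t/2$. So the test implies $\ell_1(\wh x)\ge\gamma$, and Part 1 of Theorem~\ref{thm:main} applies. The same bound shows that the test eventually passes if $\ell_1(\wh x)>\gamma$. Since $\|c\|_2\le\sqrt2$, each of $\ell_1$ and $\ell_2$ differs between $x_t$ and $\wh x$ by at most $\sqrt2\,\epsilon_t$. This gives the bound on $\tau$.

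\medskip\noindent\textbf{Proof of Part 2.} Use the instance of Appendix~\ref{app:hard1} with $\alpha=1$, so that $2\theta<1$. For large $k$, at every point we have $\ell_2/n_2\le4/n=o(n^{-2\theta}/m)$. By \eqref{eq:up} and \eqref{eq:low},
\[
\frac{\iota\,n^{-2\theta}}{10m}\le\sup_x\tau(x)\le\frac{60\,\iota\,n^{-2\theta}}m .
\]
The claim follows from Zuckerman's theorem, as before.
\end{proof}

\begin{thebibliography}{ADPY25}

\bibitem[ABS21]{abs21}
D.~Adil, B.~Bullins, and S.~Sachdeva.
Unifying width-reduced methods for quasi-self-concordant optimization.
arXiv:2107.02432, 2021.

\bibitem[ADPY25]{adpy25}
J.~Abad, K.~Donhauser, F.~Pinto, and F.~Yang.
Copyright-protected language generation via adaptive model fusion.
In \emph{ICLR}, 2025.

\bibitem[Bac10]{bac10}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[CLM+15]{clm+15}
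M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{ITCS}, 2015.

\bibitem[CSY24]{csy24}
T.~Chu, Z.~Song, and C.~Yang.
How to protect copyright data in optimization of large language models?
In \emph{AAAI}, 2024. We refer to the version arXiv:2308.12247.

\bibitem[DLL+25]{dll+25}
G.~Dou, Z.~Liu, Q.~Lyu, K.~Ding, and E.~Wong.
Avoiding copyright infringement via large language model unlearning.
In \emph{Findings of NAACL}, 2025.

\bibitem[DLS23]{dls23}
Y.~Deng, Z.~Li, and Z.~Song.
Attention scheme inspired softmax regression.
arXiv:2304.10411, 2023.

\bibitem[GLS88]{gls88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[KM71]{km71}
D.~Kavlie and J.~Moe.
Automated design of frame structures.
\emph{Journal of the Structural Division, ASCE}, 97, 1971.

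\bibitem[LSZ23]{lsz23}
Z.~Li, Z.~Song, and T.~Zhou.
Solving regularized exp, cosh and sinh regression problems.
arXiv:2303.15725, 2023.

\bibitem[MS65]{ms65}
T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem[Nes03]{nes03}
Y.~Nesterov.
Random walk in a simplex and quadratic optimization over convex polytopes.
CORE Discussion Paper 2003/71, 2003.

\bibitem[RT08]{rt08}
V.~Rokhlin and M.~Tygert.
A fast randomized algorithm for overdetermined linear least-squares regression.
\emph{PNAS}, 105(36):13212--13217, 2008.

\bibitem[VKB23]{vkb23}
N.~Vyas, S.~Kakade, and B.~Barak.
On provable copyright protection for generative models.
arXiv:2302.10870, 2023.

\bibitem[Zuc07]{zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory of Computing}, 3:103--128, 2007.

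\end{thebibliography}

\end{document}
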